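\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\title{Late Backbones: The Growth of the Backbone in Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable is a backbone of a satisfiable formula if all solutions agree on its value. We fix $k\ge3$, add random $k$-clauses on $n$ variables one at a time, and determine how the number of backbones grows. At $t$ clauses before the last satisfiable formula, this number is $\lfloor n\exp(-\Theta(t\,(k-1)^{\log^*t}))\rfloor$, where $\log^*$ is the iterated logarithm. For every $\varepsilon>0$ and all large $n$, this holds with probability at least $1-\varepsilon$, simultaneously for all $t\ge t_0(k,\varepsilon)$. In particular, with high probability the first backbone appears $\Theta(\log n/(k-1)^{\log^*n})$ clauses before the formula becomes unsatisfiable. It follows that a random formula with a prescribed number of clauses is, with high probability, either unsatisfiable or without a single backbone, even inside the critical window.
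\end{abstract}

\section{Introduction}

The \emph{backbones} of a satisfiable CNF formula are the variables on which all of its solutions agree. Their number is a standard measure of how constrained a formula is, and it has long been used to describe the phase transition of random SAT \cite{Monasson,Parkes}. De Haan, Kanj and Szeider \cite{HKS} distinguished \emph{local} backbones, which are already forced by a few clauses, from the others. In satisfiable random 3CNF formulas on 200 variables they found up to 131 backbones, but detected no local ones.

The absence of local backbones has a simple explanation: small subformulas of a random formula are too sparse to force anything (Proposition~\ref{prop:local}). This makes the presence of backbones harder to understand. Every backbone depends on a linear number of clauses, so counting small subformulas cannot tell us when backbones appear or how many there are. In this paper we answer these two questions.

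\paragraph{Backbones of Random Formulas}
Fix $k\ge3$. Let $C_1,C_2,\dots$ be independent clauses, each chosen uniformly among the clauses on $k$ distinct variables out of $n$. Let $\varphi_m=C_1\wedge\dots\wedge C_m$, and let $\tau$ be the largest $m$ for which $\varphi_m$ is satisfiable. We measure time backwards from $\tau$, and write
\[
 b_t=\text{the number of backbones of }\varphi_{\tau-t},\qquad g(t)=(k-1)^{\log^*t}.
\]
Thus $b_0\ge b_1\ge\dots\ge b_\tau=0$.

\paragraph{Results}
We show that there are constants $c,K>0$, depending only on $k$, such that
\begin{equation}\label{eq:main}
 \big\lfloor n\,e^{-K\,t\,g(t)}\big\rfloor\;\le\;b_t\;\le\;n\,e^{-c\,t\,g(t)}
 \qquad\text{for all }t_0\le t\le\tau .
\end{equation}
This holds with probability at least $1-\varepsilon$ when $t_0=t_0(k,\varepsilon)$ and $n$ is large (Theorem~\ref{thm:main}). The two bounds match up to the constant in the exponent, from a linear number of backbones down to a single one. In particular, with high probability only $\Theta(\log n/g(n))$ of the satisfiable formulas in the process have a backbone. This is much shorter than the critical window, which has width of order $\sqrt n$ \cite{OAIk,OAI3,Wilson}. Table~\ref{tab} summarizes the results.

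\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Formula & Backbones & \\ \midrule
$\varphi_{\tau-t}$ with $t\ge K'\log n/g(n)$ & none & (Cor~\ref{cor:life})\\
$\varphi_{\tau-t}$ with $t_0\le t\le c'\log n/g(n)$ & $n\,e^{-\Theta(t\,g(t))}$ & (Thm~\ref{thm:main})\\
$\varphi_{\tau-t}$ with $t\le t_0$ & $\Theta_\varepsilon(n)$ & (Thm~\ref{thm:main})\\
$\varphi_m$ with $m$ chosen in advance & none, or $\varphi_m$ is unsatisfiable & (Cor~\ref{cor:fixed})\\ \bottomrule
\end{tabular}
\caption{Backbones for fixed $k\ge3$. Each line holds with probability at least $1-\varepsilon$ for large $n$.}
\label{tab}
\end{table}

The iterated logarithm arises as follows. We give every constraint a \emph{cost}, which measures how much it shortens the remaining life of the formula. The cost of a clause is essentially the least cost of its literals. The cost of a literal behaves like the total cost of the $(k-1)$-clauses that are left when the literal is made true. An economical way for a literal to cost $t$ is to leave about $t/\log t$ such clauses, all of whose literals cost $\log t$. If a cost of $t$ has probability $e^{-a(t)t}$, this suggests $a(t)\approx1+(k-1)\,a(\log t)$, and hence $a=\Theta(g)$.

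The difficulty is that all costs depend on the whole formula, so there is no independence to justify such a recursion. We first prove a recursion for backbones only, with so small a failure probability that it holds under all short side constraints at once (Section~\ref{sec:short}). We then use side constraints that depend on the formula and turn expensive literals into impossible ones (Section~\ref{sec:cost}). After that, the recursion can be solved for one fixed set of assignments (Sections~\ref{sec:upper} and~\ref{sec:lower}).

\paragraph{Related Work}
Monasson et al.\ \cite{Monasson} predicted that the backbone of random 3-SAT is discontinuous at the threshold. Their definition uses optimal assignments and also covers unsatisfiable formulas, which we do not treat. Bollob\'as et al.\ \cite{BBCKW} introduced the \emph{spine}, a monotone relaxation of the backbone, to analyze random 2-SAT. For the backbone in the critical window of 2-SAT see \cite{TwoSAT}. Istrate, Boettcher and Percus \cite{IBP} showed that the spine is discontinuous for $k\ge3$. They used the sparsity argument of Chv\'atal and Szemer\'edi \cite{CS}, which also gives our Proposition~\ref{prop:local}.

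The satisfiability threshold is sharp by Friedgut's theorem \cite{Friedgut}. It was located for large $k$ by Ding, Sly and Sun \cite{DSS}, and Carenini \cite{Carenini} proved that it converges for every $k\ge3$. Closest to this paper are two preprints of OpenAI \cite{OAIk,OAI3}, which show that $\tau$ has variance $\Theta(n)$. They bound the second moment of the delay caused by omitting one clause. The third line of Table~\ref{tab} can also be extracted from such a bound, but the time of the first backbone requires far smaller tail probabilities, and we know of no earlier estimate of its order. The test in Lemma~\ref{lem:U}, which flips several forced variables separately, is used in those preprints for the variables of one clause. They also compare clauses of different lengths through the fraction of forced variables, as we do in Lemma~\ref{lem:basic}(d); comparisons of this kind go back to \cite{Friedgut}.

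Our recursion for costs resembles the survey propagation equations of M\'ezard, Parisi and Zecchina \cite{MPZ}. Tail and moment estimates for those equations appear in \cite{AV,DSS}. We do not assume that the equations describe the formula, and we do not use the existence or the value of the threshold.

\section{Preliminaries}

\subsection{Sets of Assignments and Backbones}

For $S\subseteq\{0,1\}^n$ and a propositional formula $G$, we let $S|_G$ be the set of assignments in $S$ that satisfy $G$. We say that $G$ \emph{refutes} $S$ if $S|_G=\emptyset$. A literal is \emph{forced} in a nonempty set $S$ if its complement refutes $S$. We write $S_m$ for the set of solutions of $\varphi_m$, so that $b_t$ is the number of literals forced in $S_{\tau-t}$.

Following \cite{HKS}, a variable $x$ is an \emph{$s$-backbone} of a formula if some set of at most $s$ of its clauses entails $x$ or $\neg x$. The \emph{iterative $s$-backbones} are obtained by repeatedly instantiating $s$-backbones. A formula without $s$-backbones therefore has no iterative ones.

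Logarithms are natural. We let $\log^*t=0$ for $t\le1$ and $\log^*t=1+\log^*(\log t)$ for $t>1$. Consequently,
\begin{equation}\label{eq:g}
 g(s)\ge g(t)/(k-1)\qquad\text{whenever }s\ge\log t .
\end{equation}
Constants depend only on $k$ unless stated otherwise, and $n$ is always sufficiently large. We put
\[
 N=2^kn,\qquad \Lambda=k2^k,\qquad \Delta=\lceil\log n\rceil,\qquad \delta=e^{-2}2^{-k-1}.
\]
We use the bounded differences inequality \cite{McDiarmid}: if $Z$ is a function of $s$ independent arguments, each of which can change $Z$ by at most $a$, then $\Pr(Z\le\E Z-x)\le\exp(-2x^2/(sa^2))$.

\subsection{The Random Process}

Proposition~\ref{prop:local}, Theorem~\ref{thm:main} and its corollaries concern the \emph{standard process} defined in the introduction. Everywhere else it is convenient to allow repeated variables. A \emph{random literal} $\ell$ is uniform among the $2n$ literals, a \emph{random $j$-clause} is a disjunction of $j$ independent random literals, and $C_1,C_2,\dots$ are independent random $k$-clauses. Let $\EE$ be the event that
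\begin{enumerate}
\item[(E1)] none of $C_1,\dots,C_N$ repeats a variable;
\item[(E2)] $\varphi_N$ is unsatisfiable;
\item[(E3)] every variable occurs at most $\Delta$ times in $\varphi_N$; and
\item[(E4)] for $1\le s\le\delta n$, any $s$ of $C_1,\dots,C_N$ together contain more than $s$ variables.
\end{enumerate}

\begin{lemma}\label{lem:model}
An event $\mathcal F$ that depends on the first $N$ clauses has probability $O(\Pr(\mathcal F\cap\EE))+o(1)$ in the standard process.
\end{lemma}
\begin{proof}
Conditioned on (E1), the first $N$ clauses are distributed as in the standard process. The probability of (E1) is at least $(1-k^2/n)^N=\Omega(1)$. The probabilities that (E2), (E3) and (E4) fail are at most $2^n(1-2^{-k})^N$, $n(e\Lambda/\Delta)^\Delta$ and
\[
 \sum_{1\le s\le\delta n}\binom Ns\binom ns\Big(\frac sn\Big)^{ks}\le\sum_{1\le s\le\delta n}\Big(\frac{e^22^ks}{n}\Big)^s,
\]
respectively. All three are $o(1)$.
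\end{proof}

We say that a statement holds \emph{typically} if the probability that $\EE$ occurs and the statement fails is $o(1)$.

\begin{proposition}\label{prop:local}
On $\EE$, and hence with high probability in the standard process, $\tau\ge\lfloor\delta n\rfloor$ and no $\varphi_m$ with $m\le\tau$ has an iterative $\lfloor\delta n\rfloor$-backbone.
\end{proposition}
\begin{proof}
Let $x$ be a variable. By (E4) and Hall's theorem, any set of at most $\delta n$ clauses of $\varphi_N$ can be matched to distinct variables of these clauses other than $x$. Such a set is satisfiable with either value of $x$.
\end{proof}

\section{Backbones and Random $(k-1)$-Clauses}\label{sec:short}

Let $A_d$ denote a conjunction of $d$ independent random $(k-1)$-clauses. For a fixed set $S$ we define
\[
 \beta(S)=\Pr(\ell\text{ refutes }S),\qquad q_d(S)=\Pr(A_d\text{ refutes }S),\qquad
 Q(S)=\sum_{d=1}^{\Delta}\frac{\Lambda^d}{d!}\,q_d(S).
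\]
A nonempty set $S$ has exactly $2n\beta(S)$ forced literals. Call a propositional formula \emph{short} if it is written with at most $n^{1/10}$ symbols, where a variable counts as one symbol. There are at most $\exp(n^{1/9})$ short formulas. Let $c_1=\delta e^{-2\Lambda}/8$. We consider two properties of a set $S$.
\begin{enumerate}
\item[(U)] For every short $G$ with $S|_G\ne\emptyset$, we have $\beta(S|_G)\le4Q(S|_G)+n^{-3/4}$.
\item[(L)] For every short $G$ with $S|_G\ne\emptyset$ and every $1\le d\le\Delta$, we have $\beta(S|_G)\ge(c_1/d)^d\,q_d(S|_G)-n^{-1/13}$.
\end{enumerate}
The \emph{remainders} of a literal are the $(k-1)$-clauses obtained by deleting it from the clauses that contain it.

\begin{lemma}\label{lem:U}
Typically, every $S_m$ satisfies \textup{(U)}.
\end{lemma}
\begin{proof}
By (E2) we may assume $m\le N$. Fix $m$, a short formula $G$ and $p\in\{1/n,2/n,\dots,1\}$. Let $S=S_m|_G$ and $s=\lceil n^{1/5}\rceil$. Let $\mathcal F$ be the event that $\EE$ occurs, $S\ne\emptyset$ and $Q(S)\le p$. Call a tuple $(\ell_1,\dots,\ell_s)$ of literals on distinct variables a \emph{witness} if all of its literals are forced in $S$, none of its variables occurs in $G$, and no clause of $\varphi_m$ contains two of its variables. We claim that for each fixed tuple,
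\begin{equation}\label{eq:witness}
 \Pr(\mathcal F\text{ occurs and the tuple is a witness})\le p^s .
\end{equation}

Suppose that this event occurs. Let $I_j$ be the set of indices $i\le m$ with $\ell_j\in C_i$. The sets $I_j$ are disjoint and have sizes $d_j\le\Delta$. Let $S'$ be the set of assignments that satisfy $G$, all of $\ell_1,\dots,\ell_s$, and all clauses of $\varphi_m$ with index outside $I=\bigcup_jI_j$. Since the $\ell_j$ are forced, $S'=S$. Moreover, the remainders of $\ell_j$ in $\varphi_m$ refute $S'$. Indeed, if an assignment in $S$ satisfied them, then flipping the variable of $\ell_j$ would give an assignment in $S$ that falsifies $\ell_j$. In particular, $d_j\ge1$.

We take a union bound over the sets $I_j$ and over the positions of $\ell_j$ in the corresponding clauses. For a given size $d_j$ there are at most $(kN)^{d_j}/d_j!$ choices. Once all choices are fixed, $S'$ is independent of the clauses with index in $I$. Given $S'$, the probability that the chosen positions hold the prescribed literals, and that each of the $s$ families of remainders refutes $S'$, is $\prod_j(2n)^{-d_j}q_{d_j}(S')$. If $Q(S')\le p$, then $q_d(S')\le p\,d!/\Lambda^d$ for $1\le d\le\Delta$. As $kN=\Lambda n$, the union bound is at most
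\[
 \Big(\sum_{d\ge1}\frac{(kN)^d}{d!}\cdot\frac1{(2n)^d}\cdot\frac{p\,d!}{\Lambda^d}\Big)^s=p^s .
\]
This proves \eqref{eq:witness}.

Now suppose that $\mathcal F$ occurs and that $S$ has $b\ge8np+n^{1/4}$ forced literals. Choosing literals one by one and using (E3), we find at least $(b-n^{1/10}-sk\Delta)^s\ge(b/2)^s\ge(4np)^s$ witnesses. There are at most $(2n)^s$ tuples. By \eqref{eq:witness} and Markov's inequality, this situation has probability at most $2^{-s}$. Hence typically it arises for no $m$, $G$ and $p$. If $Q(S)\le1$, we obtain (U) by taking $p$ with $Q(S)\le p\le Q(S)+1/n$. If $Q(S)>1$, the inequality is trivial.
\end{proof}

The error term in (U) leaves room for some backbones. The next lemma excludes them when $Q$ is very small.

\begin{lemma}\label{lem:none}
Typically, no nonempty $S_m$ with $Q(S_m)\le n^{-4/3}$ has a forced literal.
\end{lemma}
\begin{proof}
Fix a literal $\ell_1$ and a set $I\subseteq\{1,\dots,N\}$. Let $S'_m$ be the set of assignments that satisfy $\ell_1$ and all $C_i$ with $i\le m$ and $i\notin I$. Let $S'$ be the last of the sets $S'_0\supseteq\dots\supseteq S'_N$ on which $Q$ is at most $n^{-4/3}$, if there is one. It is independent of the clauses with index in $I$.

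Suppose that $\EE$ occurs, that $I$ is the set of all $i\le N$ with $\ell_1\in C_i$, and that $\ell_1$ is forced in some $S_m$ with $Q(S_m)\le n^{-4/3}$. Then $S_m=S'_m$, so $S'$ exists and is contained in $S_m$. As in the previous proof, the remainders of $\ell_1$ in $\varphi_N$ refute $S_m$, and therefore $S'$. The union bound that gave \eqref{eq:witness}, with $s=1$ and $p=n^{-4/3}$, shows that this happens for some $I$ with probability at most $n^{-4/3}$. There are only $2n$ literals.
\end{proof}

\begin{lemma}\label{lem:L}
Typically, every $S_m$ with $m\ge\delta n/2$ satisfies \textup{(L)}.
\end{lemma}
\begin{proof}
Partition the variables into blocks of sizes between $n^{1/3}$ and $2n^{1/3}$. Fix $\delta n/2\le m\le N$ and $1\le d\le\Delta$. Call a variable \emph{pendant} if it occurs in exactly $d$ clauses of $\varphi_m$, always positively, and no other position of these clauses holds a variable of its block. Each variable is pendant with probability at least
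\[
 \binom md(2n)^{-d}\,(1-2n^{-2/3})^{kd}\,(1-1/n)^{km}\ \ge\ \Big(\frac{\delta}{4d}\Big)^de^{-2\Lambda}\ \ge\ 2(c_1/d)^d .
\]
Changing one clause changes the number $Z$ of pendant variables by at most $2k$. Thus $Z\ge2n(c_1/d)^d-n^{2/3}$, except with probability $\exp(-\Omega(n^{1/3}))$.

Fix a short formula $G$ and a block $X$, and let $S=S_m|_G$. Reveal which positions of $\varphi_m$ hold literals over $X$, and reveal these literals. This determines the set $Y$ of pendant variables of $X$ that do not occur in $G$. Next, reveal all clauses that contain no variable of $Y$, and let $S'$ be the set of assignments that satisfy these clauses and $G$. The remainders of the variables in $Y$ are still independent random $(k-1)$-clauses over the variables outside $X$.

We have $S\subseteq S'$, and setting all of $Y$ to true maps $S'$ into $S$. So $S$ and $S'$ have the same projection to the variables outside $X$. Hence the remainders of each $x\in Y$ refute $S'$ independently, with a common probability $q'\ge q_d(S)-kd|X|/n$. If they do so and $S\neq\emptyset$, then $x$ is forced in $S$. This happens for at least $|Y|q'-|X|^{3/4}$ variables of $Y$, except with probability $\exp(-2n^{1/6})$.

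These failure probabilities allow a union bound over $m$, $d$, $G$ and $X$. Summing over the blocks, a nonempty $S$ has at least $(Z-n^{1/10})\,q_d(S)-2n^{11/12}$ forced literals. Division by $2n$ gives (L).
\end{proof}

\section{The Cost of a Constraint}\label{sec:cost}

In this section and the next two, $S$ is a fixed set, and all probabilities refer to fresh random literals and clauses. Let $P_j(S)$ be the probability that a conjunction of $j$ random $k$-clauses does not refute $S$. Let $R=\Delta^2$. For $0<\theta<1$ we define
\[
 \psi_\theta(S)=\sum_{j=0}^{R}e^{\theta j}P_j(S).
\]
This function is monotone and subadditive in $S$. It vanishes on the empty set and is at least $1$ on every other set. The \emph{cost} of a formula $G$ for a nonempty set $S$ is
\[
 H_S(G)=\log\frac{\psi_\theta(S)}{\psi_\theta(S|_G)}\in[0,\infty].
\]

Costs have the following interpretation. Give each sequence $W$ of $j\le R$ clauses, each an ordered list of $k$ literals, the weight $e^{\theta j}(2n)^{-kj}$, and read $W$ as a conjunction. Then $\psi_\theta(S)$ is the total weight of those $W$ that do not refute $S$. Let $\mu_S$ be the probability distribution on these $W$ that is proportional to the weights. Then
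\begin{equation}\label{eq:mu}
 \Pr_{W\sim\mu_S}\big(G\text{ refutes }S|_W\big)=1-e^{-H_S(G)} .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $S$ be nonempty and let $C$ be a random $k$-clause.
\begin{enumerate}
\item[(a)] If $S|_G\ne\emptyset$, then $H_S(G\wedge G')=H_S(G)+H_{S|_G}(G')$.
\item[(b)] $\min_iH_S(\ell_i)-\log j\le H_S(\ell_1\vee\dots\vee\ell_j)\le\min_iH_S(\ell_i)$.
\item[(c)] $\E\,\psi_\theta(S|_C)=e^{-\theta}(\psi_\theta(S)-1)+e^{\theta R}P_{R+1}(S)$.
\item[(d)] If $\psi_\theta(S)\ge1/\theta$, then $\Pr(H_S(\ell)>\log2)\le2(2\theta)^{1/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate, and (b) follows from subadditivity and monotonicity. Part (c) follows from $\E P_j(S|_C)=P_{j+1}(S)$. Under the assumption of (d), part (c) gives $\E e^{-H_S(C)}\ge e^{-\theta}(1-\theta)\ge1-2\theta$. A clause refutes a set exactly if each of its literals does. By \eqref{eq:mu}, we get $\E_{W\sim\mu_S}\,\beta(S|_W)^k\le2\theta$. Then \eqref{eq:mu} and Jensen's inequality yield
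\[
 \E\big(1-e^{-H_S(\ell)}\big)=\E_{W\sim\mu_S}\,\beta(S|_W)\le(2\theta)^{1/k},
\]
and Markov's inequality completes the proof.
\end{proof}

We now turn (U) and (L) into statements about costs. A \emph{$j$-descendant} of $S$ is a set $S|_G$, where $G$ is a conjunction of at most $j\Delta$ clauses with $k-1$ literals each.

\begin{lemma}\label{lem:transfer}
Let $S'$ be a nonempty $2\Delta$-descendant of $S$, let $1\le r\le n^{1/20}$ be an integer, and write $f(F)=(1-e^{-H_{S'}(F)})^r$ for a formula $F$. If $S$ satisfies \textup{(U)}, then
\begin{equation}\label{eq:tU}
 \E f(\ell)\le4\sum_{d=1}^\Delta\frac{\Lambda^d}{d!}\,\E f(A_d)+n^{-3/4}.
\end{equation}
If $S$ satisfies \textup{(L)}, then for $1\le d\le\Delta$,
\begin{equation}\label{eq:tL}
 \E f(\ell)\ge(c_1/d)^d\,\E f(A_d)-n^{-1/13}.
\end{equation}
\end{lemma}
\begin{proof}
Let $S'=S|_G$. Draw $W_1,\dots,W_r$ independently from $\mu_{S'}$, and let $G^*=G\wedge(W_1\vee\dots\vee W_r)$. This formula has $O(n^{1/20}\log^2n)$ symbols, so it is short. The set $S|_{G^*}$ is the union of the nonempty sets $S'|_{W_i}$. By \eqref{eq:mu}, a fixed formula $F$ refutes this union with probability $f(F)$. Hence $\E\,\beta(S|_{G^*})=\E f(\ell)$ and $\E\,q_d(S|_{G^*})=\E f(A_d)$. It remains to apply (U) or (L) to each outcome of $G^*$ and to average.
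\end{proof}

\section{Sets with Few Backbones}\label{sec:upper}

We will bound exponential moments of the cost, of orders $p_i=(k-1)^i$, by the numbers
\[
 M_0=32e^{3\Lambda},\qquad M_{i+1}=32\,p_{i+1}!\,\exp(\Lambda M_i^{k-1}).
\]
This sequence increases, and $M_i\ge p_i$. Hence $\log M_{i+1}\le4+k^2M_i^2+\Lambda M_i^{k-1}\le M_i^k$, and so $M_{i+1}^{k+1}\le\exp(M_i^{k+1})$. It follows that $\log^*M_i\le i+\log^*(M_0^{k+1})$. Let $i(t)=\log^*t-\log^*(M_0^{k+1})-2$. There is a constant $t_1$ such that for $t\ge t_1$,
\begin{equation}\label{eq:it}
 i(t)\ge0,\qquad M_{i(t)+1}\le t,\qquad p_{i(t)}=2c_2\,g(t),
\end{equation}
where $0<c_2<1/2$ is a constant. We put $i_n=i(\log n)$ and $T_n=\lfloor 3\log n/(4p_{i_n})\rfloor$. Since $p_{i_n}\le g(n)$ and $p_{i_n}\to\infty$,
\begin{equation}\label{eq:Tn}
 \frac{\log n}{2g(n)}\le T_n\le\frac{\log n}{25},\qquad n^{3/4-o(1)}\le e^{p_{i_n}T_n}\le n^{3/4}.
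\end{equation}

From now on, $\theta$ is a fixed constant, small enough that $\eta=2(2\theta)^{1/k}$ satisfies $\eta eM_0\le1$. We define the \emph{potential} of $S$, and the cost \emph{truncated at $T$}, by
\[
 \Phi(S)=\log\max\{1,\theta\psi_\theta(S)\},\qquad D^T_S(G)=\min\{T,\ \Phi(S)-\Phi(S|_G)\}.
\]
For nonempty $S$ we have $D^T_S(G)=\min\{T,\Phi(S),H_S(G)\}$. For all $S$,
\begin{equation}\label{eq:D}
 D^T_S(G\wedge G')\le D^T_S(G)+D^T_{S|_G}(G'),\qquad D^T_S(\ell_1\vee\dots\vee\ell_j)\le\min_iD^T_S(\ell_i).
\end{equation}

For the rest of this section, fix a nonempty set $S$ that satisfies (U). Let $M(p,T,j)$ be the maximum of $\E\exp(pD^T_{S'}(\ell))$ over all $j$-descendants $S'$ of $S$. Define $M'(p,T,j)$ in the same way, with a random $(k-1)$-clause in place of $\ell$.

\begin{lemma}\label{lem:rec}
For integers $p\ge1$ and $T,j\ge0$ the following hold.
\begin{enumerate}
\item[(a)] $M'(1,T,j)\le2+\eta\,M(1,T,j)$.
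\item[(b)] $M'((k-1)p,T,j)\le M(p,T,j)^{k-1}$.
\item[(c)] If $p\le p_{i_n}$, $T\le T_n$ and $j\le2\Delta$, then $M(p,T,j)\le32\,p!\,\exp\big(\Lambda M'(p,T,j+1)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S'$ be a $j$-descendant. All truncated costs vanish if $S'=\emptyset$, so assume that $S'\neq\emptyset$. Write $D=D^T_{S'}$ and $H=H_{S'}$.

(a) Let $\ell_1,\ell_2$ be the first two literals of a random $(k-1)$-clause $A_1$; here we use $k\ge3$. By \eqref{eq:D}, we have $e^{D(A_1)}\le2+\mathbf 1[D(\ell_1)>\log2]\,e^{D(\ell_2)}$. The indicator vanishes if $\Phi(S')=0$. Otherwise it has expectation at most $\eta$, by Lemma~\ref{lem:basic}(d). The claim follows since $\ell_1$ and $\ell_2$ are independent.

(b) By \eqref{eq:D}, $(k-1)D(A_1)$ is at most the sum of the truncated costs of the $k-1$ independent literals of $A_1$.

(c) Let $T'=\min\{T,\Phi(S')\}$. For $\log2\le t\le T'$ let $r=\lceil e^t\rceil$. Then $r\le n^{1/20}$ and $(1-e^{-t})^r\ge1/8$. By \eqref{eq:tU},
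\[
 \Pr(D(\ell)\ge t)\le8\,\E f(\ell)\le32\sum_{d=1}^\Delta\frac{\Lambda^d}{d!}\,\E\exp\big({-e^{t-H(A_d)}}\big)+8n^{-3/4}.
\]
For every $h\in[0,\infty]$ we have
\[
 \int_0^{T'}pe^{pt}\exp(-e^{t-h})\,dt\le\min\{e^{pT'},\ p!\,e^{ph}\}\le p!\,e^{p\min\{T',h\}},
\]
where the bound $p!\,e^{ph}$ comes from the substitution $y=e^{t-h}$. We multiply the tail bound by $pe^{pt}$ and integrate. Since $e^{pT'}\le n^{3/4}$, this gives
\[
 \E e^{pD(\ell)}\le2^p+8+32\,p!\sum_{d=1}^\Delta\frac{\Lambda^d}{d!}\,\E e^{pD(A_d)} .
\]
Revealing the clauses of $A_d$ one at a time and using \eqref{eq:D}, we get $\E e^{pD(A_d)}\le M'(p,T,j+1)^d$. As $2^p+8\le32\,p!$, the claim follows.
\end{proof}

Parts (a) and (c) give a first moment bound, provided that we raise the truncation level gradually. Parts (b) and (c) then multiply its order by $k-1$ repeatedly.

\begin{lemma}\label{lem:moments}
$M(p_i,T_n,1)\le M_i$ for $0\le i\le i_n$.
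\end{lemma}
\begin{proof}
We first show by induction on $T\le T_n$ that $M(1,T,j)\le M_0$ for all $j\le2\Delta-T$. This is clear for $T=0$. Suppose that it holds for some $T<T_n$, and let $j\le2\Delta-T-1$. Since $D^{T+1}\le D^T+1$, we have $M(1,T+1,j+1)\le eM_0$. By Lemma~\ref{lem:rec}(a) and the choice of $\theta$, we get $M'(1,T+1,j+1)\le3$. Then Lemma~\ref{lem:rec}(c) gives $M(1,T+1,j)\le32e^{3\Lambda}=M_0$.

In particular, $M(p_0,T_n,j)\le M_0$ for $j\le\Delta$. By Lemma~\ref{lem:rec}(b,c) and induction on $i\le i_n$, we obtain $M(p_i,T_n,j)\le M_i$ for $j\le\Delta-i$. This includes $j=1$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $S$ be a nonempty set that satisfies \textup{(U)}, and let $C$ be a random $k$-clause.
\begin{enumerate}
\item[(a)] If $t_1\le t\le\min\{\Phi(S),T_n\}$, then $\beta(S)\le e^{-c_2\,t\,g(t)}$.
\item[(b)] If $\Phi(S)\ge T_n$, then $Q(S)\le n^{-4/3}$.
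\item[(c)] $\E\exp(D^{T_n}_S(C))\le M_0$, and $\Pr\big(\Phi(S)-\Phi(S|_C)\ge T_n/2\big)\le n^{-10/9}$.
\end{enumerate}
\end{proposition}
\begin{proof}
A formula that refutes $S$ has truncated cost $\min\{T_n,\Phi(S)\}$. We combine this with Lemma~\ref{lem:moments}, \eqref{eq:it}, \eqref{eq:Tn} and Markov's inequality.

(a) With $i=i(t)\le i_n$, we get $\beta(S)\le M_ie^{-p_it}\le te^{-p_it}\le e^{-p_it/2}$.

(b) Let $i=i_n$. By Lemma~\ref{lem:rec}(b) and \eqref{eq:D}, we have $q_d(S)\le M_i^{(k-1)d}e^{-p_{i+1}T_n}$ for $d\le\Delta$. Hence
\[
 Q(S)\le M_{i+1}e^{-(k-1)p_iT_n}\le n^{-3(k-1)/4+o(1)}\le n^{-4/3}.
\]

(c) The first bound follows from \eqref{eq:D} and the case $i=0$ of Lemma~\ref{lem:moments}. In the second event, all $k$ literals of $C$ have truncated cost at least $T_n/2$. Its probability is therefore at most $(M_{i_n}e^{-p_{i_n}T_n/2})^k\le n^{-3k/8+o(1)}\le n^{-10/9}$.
\end{proof}

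\section{Sets with Many Backbones}\label{sec:lower}

We now prove a lower bound that matches Proposition~\ref{prop:upper}(a).

\begin{proposition}\label{prop:lower}
There are constants $t_2,K_1\ge1$ with the following property. Let $S$ be a nonempty set that satisfies \textup{(L)}. If $t\ge t_2$, $\Phi(S)\le t/2$ and $K_1\,t\,g(t)\le(\log n)/25$, then $\beta(S)\ge e^{-K_1\,t\,g(t)}$.
\end{proposition}
\begin{proof}
In this proof all costs $H$ are taken with respect to $\vartheta=\theta/2$, while $\Phi$ keeps its meaning. The constant $t_2$ is chosen sufficiently large. We have $\log\psi_\vartheta(S)\le\Phi(S)+\log(1/\theta)<t$, and $\psi_\vartheta\ge1$ on nonempty sets. So a literal of cost at least $t$ refutes $S$, and it suffices to show that
\begin{equation}\label{eq:goal}
 \Pr(H_S(\ell)\ge t)\ge e^{-K_1\,t\,g(t)} .
\end{equation}

\emph{Two estimates.}
For every nonempty $S'\subseteq S$,
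\[
 e^{\vartheta R}P_{R+1}(S')\le e^{-\vartheta R}\psi_\theta(S)\le e^{-\vartheta R}\,n/\theta\le e^{-\vartheta}.
\]
Lemma~\ref{lem:basic}(c) thus gives $\E\,\psi_\vartheta(S'|_C)\le e^{-\vartheta}\psi_\vartheta(S')$. Deleting a literal from $C$ can only decrease the left side. By iteration,
\begin{equation}\label{eq:drift}
 \E\,e^{-H_{S'}(A_d)}\le e^{-\vartheta d}.
\end{equation}
Next, let $S'$ be a nonempty $2\Delta$-descendant of $S$, let $4\le s\le t$ and let $r=\lceil s^2e^s\rceil\le n^{1/20}$. The function $f$ of Lemma~\ref{lem:transfer} is at most $e^{-s^2}$ on formulas of cost below $s$. It is at least $1/2$ on formulas of cost at least $s+3\log s$. By \eqref{eq:tL}, for $1\le d\le\Delta$,
\begin{equation}\label{eq:step}
 \Pr(H_{S'}(\ell)\ge s)\ \ge\ \tfrac12(c_1/d)^d\,\Pr\big(H_{S'}(A_d)\ge s+3\log s\big)-e^{-s^2}-n^{-1/13}.
\end{equation}

\emph{The scales.}
Define $s_0<\dots<s_L=t$ by $s_{i-1}=\log s_i$, where $L$ is such that $t_2\le s_0<e^{t_2}$. Then $L\le\log^*t$. Let
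\[
 a_0=s_0,\qquad a_i=3+(k-1)\Big(1+\frac{2\log k}{s_{i-1}}\Big)a_{i-1}.
\]
By induction, $a_i\le s_i$. We also have $a_i+3\le(k-1)(1+2\log k/s_{i-1})(a_{i-1}+3)$ and $\sum_i1/s_i\le1$. Therefore $a_i\le K_1g(t)$ for all $i$, where $K_1=k^2(e^{t_2}+3)$. We claim that for every nonempty $(L-i)$-descendant $S'$ of $S$,
\[
 \Pr(H_{S'}(\ell)\ge s_i)\ge e^{-a_is_i}.
\]
The case $i=L$ gives \eqref{eq:goal}. For $s=s_i$, both error terms in \eqref{eq:step} are at most $e^{-a_is_i}$. So it is enough to find $d\le\Delta$ with
\begin{equation}\label{eq:need}
 (c_1/d)^d\,\Pr\big(H_{S'}(A_d)\ge s_i+3\log s_i\big)\ge6e^{-a_is_i}.
\end{equation}

\emph{The induction.}
For $i=0$ take $d=\lceil(s_0+3\log s_0+1)/\vartheta\rceil$, which is bounded by a constant. By \eqref{eq:drift} and Markov's inequality, the probability in \eqref{eq:need} is at least $1/2$. The left side is then at least $\exp(-O(s_0\log s_0))$, with an implied constant independent of $t_2$. This exceeds $6e^{-s_0^2}$.

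For $i\ge1$ take
\[
 d=\Big\lceil\frac{s_i+3s_{i-1}}{s_{i-1}-\log k}\Big\rceil\le\Big(1+\frac{2\log k}{s_{i-1}}\Big)\frac{s_i}{s_{i-1}} .
\]
Then $d\le c_1s_i\le\Delta$, and $(c_1/d)^d\ge s_i^{-d}\ge e^{-2s_i}$. Reveal the clauses of $A_d$ one at a time, restricting $S'$ by each. If the current set becomes empty, then $A_d$ has infinite cost. Otherwise the current set is a nonempty $(L-i+1)$-descendant of $S$. By the induction hypothesis, with conditional probability at least $\exp(-(k-1)a_{i-1}s_{i-1})$, all literals of the next clause cost at least $s_{i-1}$ for this set. The clause then costs at least $s_{i-1}-\log k$, by Lemma~\ref{lem:basic}(b). These costs add up, by Lemma~\ref{lem:basic}(a). Hence the left side of \eqref{eq:need} is at least
\[
 \exp\big({-2s_i}-(k-1)\,d\,a_{i-1}s_{i-1}\big)\ge\exp\big({-2s_i}-(a_i-3)s_i\big)\ge6e^{-a_is_i}.\qedhere
\]
\end{proof}

\section{The Last Steps of the Process}

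It remains to show that the potential is proportional to the remaining time. Let $K_2=8\log M_0$.

\begin{lemma}\label{lem:clock}
For every $\varepsilon>0$ there is an integer $h_0\ge1$ such that, for large $n$, the probability that $\EE$ occurs and one of the following statements fails is at most $\varepsilon$.
\begin{enumerate}
\item[(a)] $\Phi(S_{\tau-t})>h$ for all integers $h_0\le h\le T_n$ and $3h/\theta\le t\le\tau$.
\item[(b)] $\min\{\Phi(S_{\tau-t}),T_n\}\le K_2t$ for all integers $h_0\le t\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $\Phi(S_m)$ is nonincreasing, and it is zero for $m>\tau$. For $h_0\le h\le T_n$, let $\sigma_h$ be the first $m$ with $\Phi(S_m)\le h$, and let $j_h=\lceil2h/\theta\rceil\le R$. Since $\sigma_h$ is a stopping time,
\[
 \Pr(\tau\ge\sigma_h+j_h)=\E\,P_{j_h}(S_{\sigma_h})\le e^{-\theta j_h}\,\E\,\psi_\theta(S_{\sigma_h})\le e^{-h}/\theta .
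\]
For large $h_0$ these bounds sum to at most $\varepsilon/3$. So we may assume that $\tau<\sigma_h+j_h$ for all such $h$. This implies (a).

For (b) we may also assume that every $S_m$ satisfies (U), and that no single clause lowers the potential by $T_n/2$ or more. Both statements hold typically, by Lemma~\ref{lem:U} and by Proposition~\ref{prop:upper}(c) applied to each of the first $N$ steps.

Fix $h$ and $0\le i<j_h$. Let $m=\sigma_h+i$, which is a stopping time, and let $j=\lfloor h/(2\log M_0)\rfloor$. Suppose that $\Phi(S_m)>h-1$ and $\tau<m+j$. Then the next $j$ clauses lower the potential by more than $h-1$ in total. Each decrease is at most $h\le T_n$, so it equals the truncated cost of the clause. Whenever the current set satisfies (U), the exponential of this cost has conditional expectation at most $M_0$, by Proposition~\ref{prop:upper}(c). So the probability that this happens while all sets satisfy (U) is at most $M_0^je^{1-h}\le e^{1-h/2}$. The sum over $h$ and $i$ is at most $\varepsilon/3$ for large $h_0$, and we exclude these events too.

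Now let $m$ be any time with $h_0\le\Phi(S_m)\le T_n$, and let $h=\lceil\Phi(S_m)\rceil$. Then $\sigma_h\le m\le\tau<\sigma_h+j_h$, so $m$ is one of the times just considered. It follows that
\[
 \Phi(S_m)\le2(\tau-m+1)\log M_0 .
\]
If instead $\Phi(S_m)>T_n$, then some later set has potential in $[T_n/2,T_n]$. Applying the last inequality to that set gives $T_n\le4(\tau-m+1)\log M_0$. In both cases (b) holds for $t=\tau-m\ge h_0$. If $\Phi(S_m)<h_0$, then (b) is trivial.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge3$ there are constants $c,K>0$ such that the following holds. For every $\varepsilon>0$ there is $t_0$ such that, for all large $n$, with probability at least $1-\varepsilon$ the standard process satisfies
\[
 \big\lfloor n\,e^{-K\,t\,g(t)}\big\rfloor\le b_t\le n\,e^{-c\,t\,g(t)}\qquad\text{for all integers }t_0\le t\le\tau,
\]
where $g(t)=(k-1)^{\log^*t}$.
\end{theorem}
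\begin{proof}
Let $c=c_2\theta/(8k)$ and $K=50k^2K_1K_2$. The event that $\tau<N$ and the bounds hold depends on the first $N$ clauses. By Lemma~\ref{lem:model}, it suffices to derive the bounds from $\EE$ and the conclusions of Lemmas~\ref{lem:U}, \ref{lem:none}, \ref{lem:L} and~\ref{lem:clock}, the last applied with a small constant multiple of $\varepsilon$. Let $t_0$ be large in terms of $h_0$ and $k$, let $t_0\le t\le\tau$, and let $S=S_{\tau-t}$.

\emph{Upper bound.}
Let $h=\min\{T_n,\lfloor\theta t/3\rfloor\}$. By Lemma~\ref{lem:clock}(a), $\Phi(S)>h$. If $h=T_n$, then $b_t=0$ by Proposition~\ref{prop:upper}(b) and Lemma~\ref{lem:none}. Otherwise $h\ge\theta t/4\ge\log t$. Then Proposition~\ref{prop:upper}(a) and \eqref{eq:g} give
\[
 b_t\le2n\,e^{-c_2\,h\,g(h)}\le2n\,e^{-2c\,t\,g(t)}\le n\,e^{-c\,t\,g(t)}.
\]

\emph{Lower bound.}
We may assume that $K\,t\,g(t)\le\log n$, since otherwise the bound is zero. Then $K_2t<T_n$. This is clear for $t<\log\log n$. For larger $t$ it follows from \eqref{eq:Tn}, because $g(t)\ge g(n)/k^2$ by \eqref{eq:g}. Hence $\Phi(S)\le K_2t$, by Lemma~\ref{lem:clock}(b). By Proposition~\ref{prop:local} we have $\tau-t\ge\delta n/2$, so $S$ satisfies (L). Let $t'=2K_2t$. By \eqref{eq:g},
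\[
 K_1\,t'g(t')\le2kK_1K_2\,t\,g(t)\le K\,t\,g(t)/25\le(\log n)/25 .
\]
Proposition~\ref{prop:lower}, applied with $t'$, gives $b_t=2n\beta(S)\ge n\,e^{-K\,t\,g(t)}$.
\end{proof}

Taking $t=t_0$ shows that, with probability at least $1-\varepsilon$, the last $t_0+1$ satisfiable formulas have $\Omega_\varepsilon(n)$ backbones. At the other end of the range we obtain the time of the first backbone.

\begin{corollary}\label{cor:life}
For every $k\ge3$ there are constants $c',K'>0$ such that, with high probability, the number of satisfiable formulas of the standard process that have a backbone lies between
\[
 \frac{c'\log n}{(k-1)^{\log^*n}}\qquad\text{and}\qquad\frac{K'\log n}{(k-1)^{\log^*n}},
\]
and the first of these formulas has at most $n^{1-c'}$ backbones.
\end{corollary}
\begin{proof}
Let $t^-=\lfloor\log n/(Kg(n))\rfloor$ and $t^+=\lceil2k^2\log n/(cg(n))\rceil$. Both lie between $\log\log n$ and $\log n$, so $g(n)/k^2\le g(t^\pm)\le g(n)$, and both are at most $\tau$ by Proposition~\ref{prop:local}. Theorem~\ref{thm:main} gives $b_{t^+}=0$ and $1\le b_{t^-}\le n^{1-\Omega(1)}$. The claims follow because $b_t$ is nonincreasing and $\varepsilon$ is arbitrary.
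\end{proof}

\begin{corollary}\label{cor:fixed}
For every $k\ge3$, in the standard process,
\[
 \max_m\ \Pr(\varphi_m\text{ is satisfiable and has a backbone})\to0\qquad(n\to\infty).
\]
\end{corollary}
\begin{proof}
Let $\pi(m)$ be the probability that $\varphi_m$ is satisfiable. By Corollary~\ref{cor:life}, the probability in question is at most $\pi(m)-\pi(m+\Delta)+o(1)$, uniformly in $m$. Wilson \cite[Corollary~4]{Wilson} proved that for fixed $1>\pi_1>\pi_2>0$ there is $a>0$ such that, for large $n$, $\pi(m_1)\ge\pi_1$ and $\pi(m_2)\le\pi_2$ imply $m_2-m_1\ge a\sqrt n$. Suppose that $\pi(m)-\pi(m+\Delta)$ does not tend to zero for some $m=m(n)$. Along a subsequence, the two terms converge to different limits. Choosing $\pi_1>\pi_2$ strictly between these limits gives $\Delta\ge a\sqrt n$, a contradiction.
\end{proof}

\section{Conclusions}

For every fixed $k\ge3$, we have determined the growth of the backbone in the random $k$-SAT process up to constant factors in the exponent, and its lifetime up to constant factors. Three points stand out. (1)~The backbone is not born with linear size. It starts with at most $n^{1-\Omega(1)}$ variables and reaches linear size in slightly fewer than logarithmically many steps. (2)~No backbone is local, and yet the number of backbones is governed by a recursion of depth only about $\log^*n$. (3)~Suppose that one fixes the number of clauses, so that satisfiability has probability bounded away from zero, and discards the unsatisfiable formulas. Then the backbones seen in such a sample are a finite-size effect. Our statements are asymptotic, and our constants are too large to give predictions at the sizes used in experiments.

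It is open whether the lifetime of the backbone is concentrated within a factor $1+o(1)$. De Haan, Kanj and Szeider also proposed to study implied clauses of larger fixed size. We expect that for every fixed size, the first implied clause without a local explanation also appears $\Theta(\log n/g(n))$ steps before the end.

\end{document}
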